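\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage[left=0.875in,right=0.875in,top=1in,bottom=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{definition*}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rn}{\mathcal{R}_{\mathrm{NGD}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator*{\argmin}{argmin}

\title{\textbf{Natural Gradient Descent Is Not Universal:\\ The Price of Discretizing the Geometry}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror Descent and Natural Gradient Descent discretize the same Riemannian flow, and Mirror Descent attains essentially optimal online regret in every norm. We determine, for every norm and up to an absolute constant, the asymptotic regret of Natural Gradient Descent with the best possible metric tensor, Hessian or not. It is governed by potentials that satisfy a third order condition in addition to strong convexity. We show that Natural Gradient Descent has dimension-free sublinear regret only for norms that are uniformly equivalent to Euclidean ones. On $\ell_p$ balls, $1<p<2$, it loses to Mirror Descent by a factor of order exactly $d^{(p-1)(2-p)/(2p)}$. On the nuclear norm ball its regret is polynomial in the dimension, while that of Mirror Descent is logarithmic.
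\end{abstract}

\section{Introduction}

Mirror Descent \citep{nemirovsky1983,beck2003} and Natural Gradient Descent \citep{amari1998} are two standard ways of adapting a gradient method to a geometry. \citet{gunasekar2021} showed that they are two discretizations of one Riemannian Gradient Flow. During a step, Natural Gradient Descent freezes both the gradient and the metric tensor, while Mirror Descent freezes only the gradient. They concluded that Mirror Descent is the more faithful of the two, and asked what can be gained from metric tensors that are not Hessians.

This leaves open whether faithfulness improves any guarantee. Mirror Descent is \emph{universal}: in every norm, some potential gives it essentially the optimal online regret \citep{srebro2011,gatmiry2024}. There are reasons to expect the same of Natural Gradient Descent. It is optimal in the two most familiar geometries, as gradient descent for $\ell_2$ and as a linearized multiplicative update for $\ell_1$. It also has more freedom, since it can use any metric tensor, including one designed to compensate for its discretization error.

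In this paper we show that Natural Gradient Descent is not universal, and we identify what it can achieve. The optimal regret of Mirror Descent is of order $\sqrt{\kappa_0T}$, where $\kappa_0$ is the smallest range of a strongly convex potential on the unit ball. Our main result (Section~\ref{sec:main}) is that the optimal regret of Natural Gradient Descent, over \emph{all} metric tensors, is asymptotically of order $\sqrt{\kappa T}$. Here $\kappa$ is defined in the same way, but with one additional constraint on the third derivative of the potential. In particular, metric tensors that are not Hessians gain at most a constant factor in this limit.

The additional constraint is expensive. Natural Gradient Descent learns at a dimension-free rate only in essentially Euclidean geometries (Section~\ref{sec:hilbert}), and it loses polynomial factors in standard ones (Section~\ref{sec:examples}). The table gives the order of the regret divided by $\sqrt T$, for large $T$.

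\begin{center}
\begin{tabular}{lcc}
\toprule
Norm & Mirror Descent & Natural Gradient Descent, best metric\\
\midrule
$\ell_2$ & $1$ & $1$\\
$\ell_p$, fixed $1<p<2$ & $1$ & $d^{(p-1)(2-p)/(2p)}$\\
$\ell_1$ & $\sqrt{\log d}$ & $\sqrt{\log d}$\\
nuclear, $n\times n$ & $\sqrt{\log n}$ & at least $n^{1/8}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Background: Regret and Mirror Descent}

Let $\|\cdot\|$ be a norm on $\R^d$, with unit ball $\cB$ and dual norm $\|\cdot\|_*$. In round $t=1,\dots,T$ a method chooses $w_t\in\R^d$ and then sees a gradient $g_t$ with $\|g_t\|_*\le1$. Its regret is
\[
\sup_{g_1,\dots,g_T}\ \sup_{u\in\cB}\ \sum_{t=1}^T\ip{g_t}{w_t-u}.
\]
This is also its worst-case regret on convex $1$-Lipschitz losses, when $g_t$ is a subgradient at $w_t$.

For a potential $\psi$, let $D_\psi(u,w)=\psi(u)-\psi(w)-\ip{\nabla\psi(w)}{u-w}$. Mirror Descent starts at $w_1=0$ and sets $w_{t+1}=\argmin_{w\in\cB}\,\eta\ip{g_t}{w}+D_\psi(w,w_t)$. Suppose that $\psi$ is strongly convex:
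\begin{equation}\label{eq:sc}\tag{SC}
\ip{\nabla^2\psi(w)a}{a}\ge\|a\|^2\qquad\text{for all }w\in\cB,\ a\in\R^d.
\end{equation}
Then the regret is at most $\max_{u\in\cB}D_\psi(u,0)/\eta+\eta T/2$. Let $\kappa_0$ be the infimum of $\max_{u\in\cB}D_\psi(u,0)$ over such potentials. The resulting bound $\sqrt{2\kappa_0T}$ is asymptotically optimal among all methods. This was shown up to logarithmic factors by \citet{srebro2011}, and up to a constant by \citet{gatmiry2024}.

\subsection{Background: Natural Gradient Descent}

Let $H$ be a metric tensor on $\cB$, by which we mean any continuous map into the positive definite matrices. The forward Euler discretization of the flow $\dot w=-H(w)^{-1}g$ is
\begin{equation}\label{eq:ngd}\tag{NGD}
w_{t+1}=w_t-\eta H(w_t)^{-1}g_t .
\end{equation}
We do not want our lower bounds to depend on how the boundary of $\cB$ is handled. We therefore call a deterministic method a \emph{Natural Gradient method} if, for some $H$ and $\eta>0$, it obeys \eqref{eq:ngd} whenever both $w_t$ and the right-hand side lie in $\cB$. Its initial point is arbitrary, and in all other rounds it may do anything. This covers the unconstrained update, as well as any projection or restart at the boundary.

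We write $\Rn(T)$ for the infimum of the regret over all Natural Gradient methods. The metric tensor and the stepsize may depend on the norm and on $T$. Throughout, $c>0$ denotes an absolute constant.

\section{The Price of Discretizing the Geometry}\label{sec:main}

\subsection{Stable Potentials}

Suppose that $H=\nabla^2\psi$. An unconstrained Mirror Descent step changes $\nabla\psi$ by exactly $-\eta g$. A Natural Gradient step $a=-\eta H^{-1}g$ changes it by about $-\eta g+\frac12\nabla^3\psi[a,a]$, where $\nabla^3\psi[a,b]$ is the derivative of the vector $\nabla^2\psi\,b$ in direction $a$. The following condition makes this error $O(\eta^2)$ in the dual norm.

\begin{definition*}
A potential $\psi$ that is $C^3$ on a neighborhood of $\cB$ is \emph{stable} if it satisfies \eqref{eq:sc} and
\begin{equation}\label{eq:st}\tag{ST}
\|\nabla^3\psi(w)[a,b]\|_*\le\|\nabla^2\psi(w)a\|_*\,\|\nabla^2\psi(w)b\|_*\qquad\text{for all }w\in\cB,\ a,b\in\R^d.
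\end{equation}
We let $\kappa$ be the infimum of $\max_{u\in\cB}D_\psi(u,0)$ over stable potentials.
\end{definition*}

Quadratic potentials satisfy \eqref{eq:st}, so $\frac12\le\kappa_0\le\kappa<\infty$. Our main result is that this sufficient condition is also necessary, even if the metric tensor is not a Hessian, is not differentiable, and is tuned to the horizon.

\begin{theorem}\label{thm:main}
For every norm on $\R^d$,
\[
\frac{\sqrt\kappa}{200}\ \le\ \liminf_{T\to\infty}\frac{\Rn(T)}{\sqrt T}\ \le\ \sup_{T\ge1}\frac{\Rn(T)}{\sqrt T}\ \le\ 9\sqrt\kappa .
\]
The upper bound is achieved by Hessian metric tensors with Bregman projection.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Let $\psi_0$ be stable, with $D_{\psi_0}(\cdot,0)\le K$ on $\cB$. Then $\psi(w)=4\psi_0(w/2)$ satisfies \eqref{eq:sc} and \eqref{eq:st} on $2\cB$, and $D_\psi(\cdot,0)\le4K$ on $\cB$. Take $H=\nabla^2\psi$, $w_1=0$ and $\eta\le\frac12$. In round $t$, put $a=-\eta H(w_t)^{-1}g_t$ and $w_{t+1}=\argmin_{w\in\cB}D_\psi(w,w_t+a)$. By \eqref{eq:sc}, $\|a\|\le\|H(w_t)a\|_*\le\eta$.

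Let $y(s)=H(w_t+sa)a$ for $s\in[0,1]$. Then $y(0)=-\eta g_t$, and $\|y'(s)\|_*\le\|y(s)\|_*^2$ by \eqref{eq:st}. Hence $\|y(s)\|_*\le\eta/(1-\eta s)\le2\eta$ and $\|y(s)+\eta g_t\|_*\le4\eta^2s$. For $u\in\cB$,
\[
\frac{d}{ds}D_\psi(u,w_t+sa)=\ip{y(s)}{w_t-u+sa}\le-\eta\ip{g_t}{w_t-u}+10\eta^2s .
\]
Bregman projection onto $\cB$ does not increase $D_\psi(u,\cdot)$. Integrating in $s$ and summing over $t$ therefore bounds the regret by $4K/\eta+5\eta T$. If $T\ge4K$, the stepsize $\eta=\sqrt{K/T}$ gives $9\sqrt{KT}$. Otherwise the trivial bound $2T$ is smaller.
\end{proof}

\subsection{What Does Low Regret Force on the Metric?}\label{sec:lemmas}

Our lower bounds use the fact that, inside $\cB$, a Natural Gradient method remembers nothing except its iterate. If some gradients lead it around a closed loop, they can be repeated with the same effect, and any regret incurred on the loop accumulates.

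Fix $T$ and a Natural Gradient method with regret at most $R$. Multiplying a fixed unit gradient by random signs shows that $R\ge\sqrt{T/2}$, by Khintchine's inequality. Put
\[
\varepsilon=R/T,\qquad \delta=1000\,\varepsilon,\qquad \rho=\delta R=1000R^2/T\ge500,\qquad \Lambda=2e^{42\rho}.
\]
\emph{In this subsection we assume $\delta\le1/100$.} Thus $1\le R\le10^{-5}T$.

Write $P(w)=\eta H(w)^{-1}$ and $M(w)=P(w)^{-1}$. We call $x=-g$ a \emph{move}, so that a step is $w\mapsto w+P(w)x$. Since $P$ is positive definite,
\[
\|P\|:=\max_{\|x\|_*\le1}\|Px\|=\max_{\|x\|_*\le1}\ip{x}{Px}.
\]
A \emph{play} is a sequence of $n\le T$ moves of dual norm at most $1$. It \emph{ends at} $w_{n+1}$, and has \emph{sum} $S=\sum_tx_t$ and \emph{gain} $G=\sum_t\ip{x_t}{w_t}$. Padding it with zero moves shows that
\begin{equation}\label{eq:basic}
\|S\|_*\le R+G,\qquad\text{and in particular}\qquad G\ge-R .
\end{equation}
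A play ending at $w$ is \emph{good} if $n\le T/2$, $G\le R$, $\|w\|\le\frac12$ and $\|P(w)\|\le1$. A good play has $\|S\|_*\le2R$.

\begin{lemma}[Loops]\label{lem:loop}
Suppose a good play ends at $v_0$. Let $v_0,v_1,\dots,v_m=v_0$ lie in $\cB$, with $m\le T/2$, and suppose that the moves $x_j=M(v_j)(v_{j+1}-v_j)$ have dual norm at most $1$. Then
\[
\Big\|\sum_{j<m}x_j\Big\|_*-\sum_{j<m}\ip{x_j}{v_j}\le16\,m\,\varepsilon .
\]
\end{lemma}
\begin{proof}
Call the left-hand side $z$. Append $N=\lfloor T/(2m)\rfloor\ge T/(4m)$ copies of the loop to the play. Applying \eqref{eq:basic} to the extended play gives $Nz\le R+G+\|S\|_*\le4R$, where $S$ and $G$ refer to the original play.
\end{proof}

Loops of length two and three already show that the metric changes slowly.

\begin{lemma}[Stability]\label{lem:stable}
Suppose a good play ends at $w$. Then $\|P(w)\|\le\delta$. Moreover, if $\|x\|_*\le\frac14$ and $w'=w+P(w)x$, then for all $b,y\in\R^d$,
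\begin{gather}
\|(M(w')-M(w))b\|_*\le\delta\,\|M(w)b\|_*,\label{eq:stabM}\\
\|P(w')y\|\le e^{2\delta}\|P(w)y\|,\qquad P(w')\preceq e^{2\delta}P(w).\label{eq:stabP}
\end{gather}
In particular, $\|P(w')\|\le1$.
\end{lemma}
\begin{proof}
Write $P=P(w)$. For $\|x\|_*\le\frac12$, let $a=Px$, so that $w+a\in\cB$, and let $h(x)=x-M(w+a)a$. If $\|h(x)\|_*\le\frac12$, then Lemma~\ref{lem:loop} applies to the loop $w,\,w+a,\,w$. This loop has moves $x$ and $h(x)-x$, sum $h(x)$, and gain $\ip{h(x)}{w}-\ip{M(w+a)a}{a}$. Since $\|w\|\le\frac12$, we get
\begin{equation}\label{eq:two}
\tfrac12\|h(x)\|_*+\ip{M(w+a)a}{a}\le32\varepsilon .
\end{equation}
So the continuous function $\|h\|_*$, which vanishes at $0$, takes no value in $(64\varepsilon,\frac12]$. Hence \eqref{eq:two} holds for all $\|x\|_*\le\frac12$. As $\|a\|\le\frac12$, it gives $\ip{x}{Px}=\ip{h(x)}{a}+\ip{M(w+a)a}{a}\le32\varepsilon$. Thus $\|P\|\le128\varepsilon\le\delta$.

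Now let $\|x\|_*,\|y\|_*\le\frac14$, and put $a=Px$, $b=Py$ and $e=M(w+a)b-y$. If $\|e\|_*\le\frac12$, then Lemma~\ref{lem:loop} applies to the loop $w,\,w+a,\,w+a+b,\,w$. Its moves are $x$, $y+e$ and $h(x+y)-x-y$, and its sum is $s=e+h(x+y)$. Its gain is
\[
\ip{s}{w}+\ip{y+e}{a}-\ip{M(w+a+b)(a+b)}{a+b}\le\tfrac12\|s\|_*+32\varepsilon .
\]
Hence $\|s\|_*\le160\varepsilon$ and $\|e\|_*\le224\varepsilon<\frac12$. Since $e$ is linear in $y$, scaling $y$ shows that this bound holds for all $\|y\|_*\le\frac14$. So $M(w')P-I$ has operator norm at most $896\varepsilon\le\delta$ with respect to $\|\cdot\|_*$, which is \eqref{eq:stabM}.

Its transpose $PM(w')-I$ has operator norm at most $\delta$ with respect to $\|\cdot\|$. Applying it to $P(w')y$ gives $(1-\delta)\|P(w')y\|\le\|Py\|$. The eigenvalues of $M(w')P$ are real and at least $1-\delta$, which gives $(1-\delta)P(w')\preceq P$. Finally, $(1-\delta)^{-1}\le e^{2\delta}$.
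\end{proof}

Thus a good play remains good under moves of dual norm at most $\frac14$, as long as its length, its gain and the norm of its iterate stay within bounds. To get such a play started, call a point $w$ \emph{calm} if $\|w\|\le\frac14$ and $\|P(w)\|\le1$.

\begin{lemma}[Reset]\label{lem:reset}
A play of length at most $T/2$ and gain at most $R$ can be extended by some number $r\le8R$ of moves so that it ends at a calm point and its gain decreases by at least $r/4$.
\end{lemma}
\begin{proof}
If $\|w\|>\frac14$, make a unit move with $\ip{x}{w}=-\|w\|$. If $\|w\|\le\frac14$ and $\|P(w)\|>1$, make a move with $\|P(w)x\|=\frac34$ and $\ip{x}{w}\le0$. The new iterate has norm in $[\frac12,1]$, and we follow with a move of the first kind. In both cases the gain decreases by at least $\frac14$ per move on average. Repeat until the iterate is calm. Since $T/2+8R+2\le T$, the bound $G\ge-R$ forces this to happen within $8R$ moves.
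\end{proof}

Call a play \emph{settled} if it has length at most $T/4$, has gain at most $R/2$, and ends at a calm point. At such a point no direction can be too slow, because by Lemma~\ref{lem:stable} it would remain slow for a long time.

\begin{lemma}[No slow directions]\label{lem:slow}
If a settled play ends at $w$, then $\|P(w)x\|\ge(\delta/\Lambda)\|x\|_*$ for all $x$.
\end{lemma}
\begin{proof}
Suppose this fails for some $x$. We may take $\|x\|_*=\frac14$ and $\ip{x}{w}\le0$, so that $\|P(w)x\|<\frac{\delta}{8}e^{-42\rho}$. Repeat the move $x$ for $n=\lceil20R\rceil\le21R$ rounds. We claim that all the resulting plays are good. As long as they are, \eqref{eq:stabP} bounds the distance from $w$ to the next iterate by
\[
\sum_{j<n}e^{2\delta j}\|P(w)x\|\le\frac{e^{42\rho}}{2\delta}\|P(w)x\|\le\frac1{16}.
\]
Each move therefore gains at most $\frac1{64}$, and the added gain is at most $21R/64<R/2$. The length is at most $T/4+21R\le T/2$. This proves the claim by induction. The first and last of these plays have sums of dual norm at most $2R$. But these sums differ by $nx$, whose dual norm is at least $5R$, a contradiction.
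\end{proof}

\subsection{Recovering a Potential}

We now show that a sequence of metric tensors with regret $O(\sqrt T)$ has a rescaled limit near the origin, and that this limit is the Hessian of an essentially stable potential.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $\ell>\liminf_T\Rn(T)/\sqrt T$. Along a sequence $T\to\infty$, choose Natural Gradient methods with regret at most $R=\ell\sqrt T$. Then $\varepsilon,\delta\to0$, while $\rho=1000\ell^2$ and $\Lambda$ do not depend on $T$. We take $T$ large and put $\Theta_T=\delta M$. If a settled play ends at $w$, then Lemmas~\ref{lem:stable} and~\ref{lem:slow} give
\begin{equation}\label{eq:bounds}
\ip{\Theta_T(w)a}{a}\ge\|a\|^2,\qquad\|\Theta_T(w)a\|_*\le\Lambda\|a\|\qquad\text{for all }a.
\end{equation}
The first inequality uses $\ip{x}{a}^2\le\ip{x}{Px}\ip{Ma}{a}$. By the second, any displacement of norm at most $\delta/(4\Lambda)$ from $w$ is produced by a move of dual norm at most $\frac14$.

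\emph{Step 1: every $u\in\frac15\cB$ is the end of a settled play.} Let $N=\lceil\Lambda/\delta\rceil=O(\sqrt T)$. Apply Lemma~\ref{lem:reset} to the empty play. Then walk straight to $0$ in $N$ equal steps, and from there straight to $u$ in $N$ equal steps. The total length is $O(\sqrt T)\le T/4$. By induction and Lemma~\ref{lem:stable}, all plays along the two legs are settled, provided their gain stays at most $R/2$.

The reset and the inward steps have nonpositive gain. If $u\ne0$, an outward move $x=M(v)u/N$ made at $v$ satisfies $0\le\ip{x}{v}\le\frac15\ip{x}{u/\|u\|}$. So the sum $S'$ and gain $G'$ of any initial part of the outward leg satisfy $G'\le\frac15\|S'\|_*$. Applying \eqref{eq:basic} before and after this part gives $\|S'\|_*\le2R+G'$. Therefore
\begin{equation}\label{eq:radial}
G'\le R/2,\qquad\|S'\|_*\le5R/2,
\end{equation}
which completes the induction. In particular, \eqref{eq:bounds} and Lemma~\ref{lem:stable} hold throughout $\frac15\cB$.

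\emph{Step 2: the metrics converge.} Take a segment $[w,w+a]\subset\frac15\cB$ with $a\neq0$. Let $\mu_T(b)$ be the maximum of $\|\Theta_T(v)b\|_*$ over points $v$ of the segment. Cut the segment into $\lceil4\mu_T(a)/\delta\rceil$ equal steps and apply \eqref{eq:stabM} to each. This gives
\begin{equation}\label{eq:chain}
\|(\Theta_T(w+a)-\Theta_T(w))b\|_*\le(4\mu_T(a)+\delta)\,\mu_T(b).
\end{equation}
By \eqref{eq:bounds}, \eqref{eq:chain} and the Arzel\`a--Ascoli theorem, a subsequence of $\Theta_T$ converges uniformly on $\frac15\cB$ to a Lipschitz map $\Theta$. The limit is symmetric and satisfies \eqref{eq:bounds}. Passing to the limit in \eqref{eq:chain} and then shrinking the segment, we find that wherever $\Theta$ is differentiable,
\begin{equation}\label{eq:limit}
\|(\partial_a\Theta)\,b\|_*\le4\,\|\Theta a\|_*\,\|\Theta b\|_* .
\end{equation}

\emph{Step 3: the limit is a Hessian.} Fix a triangle in $\frac15\cB$ and cut each side into $2N$ equal steps. Apply Lemma~\ref{lem:loop} with $m=6N$ and multiply by $\delta$. The right-hand side is $96N\delta\varepsilon\to0$, and the left-hand side consists of Riemann sums. Hence
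\[
\Big\|\oint\Theta(w)\,dw\Big\|_*\le\oint\ip{w}{\Theta(w)\,dw}.
\]
Reversing the orientation changes the sign of the right-hand side only. So $\oint\Theta\,dw=0$ around every triangle, and $\Theta$ is the Jacobian of $Y(u)=\int_0^1\Theta(su)u\,ds$. Since $\Theta$ is symmetric, $Y=\nabla\psi$ for a convex $\psi$ with $\psi(0)=0$. For the full outward leg of Step~1 we have $\delta S'\to Y(u)$. Thus \eqref{eq:radial} gives $D_\psi(u,0)=\psi(u)\le\ip{Y(u)}{u}\le\rho/2$ on $\frac15\cB$.

\emph{Step 4: smoothing and rescaling.} Convolve $\psi$ with a smooth probability density of small support, to get a smooth $\tilde\psi$ on a neighborhood of $\frac16\cB$. Averaging preserves strong convexity. Since $\Theta$ is Lipschitz and uniformly invertible, for small enough support $\nabla^2\tilde\psi$ satisfies \eqref{eq:limit} with $5$ in place of $4$, and $D_{\tilde\psi}(\cdot,0)\le\rho$ on $\frac16\cB$. The potential $u\mapsto36\,\tilde\psi(u/6)$ is then stable. We conclude that $\kappa\le36\rho\le(200\ell)^2$.
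\end{proof}

\subsection{Contrast With Prior Analyses}

The closest earlier lower bound is that of \citet{levy2019}, who treat \emph{constant} metric tensors. They show that on the $\ell_p$ ball, $1\le p\le2$, any fixed preconditioner has regret $\Omega(\min\{T,d^{1/p-1/2}\sqrt T\})$. That bound fails once the metric may vary with the iterate. For example, the approximated exponentiated gradient update \citep{kivinen1997} and Prod \citep{cesa2007} are Natural Gradient steps for an entropic metric, up to normalization, and Prod has regret logarithmic in $d$. A lower bound for varying metrics has to control how fast the metric can vary. Lemma~\ref{lem:stable} derives this control from the regret bound itself.

Another line of work approximates Mirror Descent by gradient descent in a reparametrization \citep{amid2020,ghai2022,barakat2026}, and obtains regret bounds by \emph{assuming} a Hessian structure and bounds on higher derivatives. \citet{barakat2026} also give an example of a non-Hessian geometry in which circulation around a loop causes linear regret. Step~3 above uses the same mechanism, for arbitrary metrics. Condition \eqref{eq:st} is a relative of self-concordance \citep{nesterov1994}, and it implies quasi-self-concordance \citep{bach2010} of the conjugate potential; see \eqref{eq:qsc}. Theorem~\ref{thm:main} shows that a condition of this kind is necessary, with no loss in the dimension.

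Finally, \citet{raskutti2015} showed that Mirror Descent equals Natural Gradient Descent in the dual chart. There is no conflict with our results, since the losses need not be convex in that chart. Like \citet{gunasekar2021}, we compare the two discretizations in the chart where the problem is posed.

\section{Dimension-free Natural Gradient Descent}\label{sec:hilbert}

One reason to use Mirror Descent is that its regret can be independent of the dimension for norms that are far from Euclidean. Can any metric tensor do the same for Natural Gradient Descent?

Let $\Delta$ be the Banach--Mazur distance of $\|\cdot\|$ from Euclidean space. This is the least number such that $|\cdot|\le\|\cdot\|\le\Delta|\cdot|$ for some norm $|\cdot|$ induced by an inner product. It is the same for a norm and its dual, and it equals $d^{1/p-1/2}$ for $\ell_p$ with $1\le p\le2$.

\begin{theorem}\label{thm:hilbert}
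For every norm and every $T$,
\[
\Rn(T)\ge c\,\min\big\{T,\sqrt{T\log(2\Delta)}\big\}.
\]
Consequently, $\Rn(T)=o(T)$ holds uniformly over a family of norms if and only if $\Delta$ is bounded on that family.
\end{theorem}
\begin{proof}
Take a Natural Gradient method with regret $R$. If $\delta>1/100$, then $R\ge cT$. Otherwise Lemma~\ref{lem:reset}, applied to the empty play, gives a settled play ending at some $w$. Define an inner product norm by $|x|^2=\ip{x}{P(w)x}/\delta$. Lemma~\ref{lem:stable} gives $|x|\le\|x\|_*$. By Lemma~\ref{lem:slow} and Cauchy--Schwarz,
\[
\frac\delta\Lambda\|x\|_*\le\|P(w)x\|=\max_{\|y\|_*\le1}\ip{y}{P(w)x}\le\delta|x| .
\]
Hence $\Delta\le\Lambda$, and $\log(2\Delta)\le\log4+42\rho\le43000R^2/T$.

If $\Delta$ is unbounded on a family, the supremum of $\Rn(T)$ over the family is therefore at least $cT$ for every $T$. Conversely, gradient descent in the closest Euclidean norm has regret at most $\Delta\sqrt T$.
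\end{proof}

For example, fix $1<p<2$. Mirror Descent with $\psi=\|\cdot\|_p^2/(2(p-1))$ has regret at most $\sqrt{T/(p-1)}$ in every dimension. In high enough dimension, every Natural Gradient method has regret at least $cT$. Theorem~\ref{thm:lp} below shows that the bound of Theorem~\ref{thm:hilbert} is attained for $\ell_1$.

\section{Importance of the Norm}\label{sec:examples}

Theorem~\ref{thm:hilbert} gives only a logarithmic dependence on the dimension. For two standard families of norms, the true dependence is polynomial.

\subsection{The $\ell_p$ Balls}

Let $1\le p\le2$, let $q$ be the conjugate exponent, and put
\[
\gamma=\frac{(p-1)(2-p)}{2p}.
\]
This exponent vanishes only at $p=1$ and $p=2$, the two geometries in which Natural Gradient Descent was known to do well.

\begin{theorem}\label{thm:lp}
For the $\ell_p$ norm on $\R^d$ with $1<p\le2$, and every $T$,
\[
c\,\min\big\{d^{\gamma}\sqrt T,\ T^{p/(p+1)}\big\}\ \le\ \Rn(T)\ \le\ \frac{4\,d^{\gamma}\sqrt T}{\sqrt{p-1}} .
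\]
The minimum equals $d^\gamma\sqrt T$ whenever $T\ge d^2$. For $p=1$ we have $\Rn(T)\le4\sqrt{T\log(3d)}$. The upper bounds are achieved by the unconstrained update \eqref{eq:ngd} with
\begin{equation}\label{eq:hyp}
H(w)=\diag\big((\beta^2+w_i^2)^{-1/2}\big),\qquad\beta=d^{1-2/p}.
\end{equation}
\end{theorem}

The metric \eqref{eq:hyp} is the Hessian of the hyperbolic entropy of \citet{ghai2020}. It is also the metric induced by training a two layer diagonal linear network \citep{woodworth2020,gunasekar2021}. Thus this one family of metrics is optimal for Natural Gradient Descent on all these balls, up to a factor depending only on $p$, once $T\ge d^2$.

\begin{proof}
\emph{Lower bound.} Take a Natural Gradient method with regret $R$. As before, we may assume $\delta\le1/100$. Note that $\beta=d^{2/q-1}$. If $\|P\|\le\delta$, then averaging over sign vectors $\sigma$ gives
\begin{equation}\label{eq:trace}
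\tr P=\E\ip{\sigma}{P\sigma}\le\delta d^{2/q}=\delta\beta d .
\end{equation}
So most coordinates are slow, and we push on slow coordinates one at a time.

Let $n=\lfloor1/\delta\rfloor$ and $k=\lfloor\min\{d/2,\ \rho/\beta,\ R\}\rfloor$. The play has $k$ phases. Each phase begins with a reset to a calm point $w$, by Lemma~\ref{lem:reset}. At least $d/2$ coordinates were not selected in earlier phases. By Lemma~\ref{lem:stable} and \eqref{eq:trace}, we can select one of them with $P_{ii}(w)\le2\delta\beta$. We then repeat the move $x=\pm e_i/4$ for $n$ rounds, with the sign chosen so that $\ip{x}{w}\le0$.

We check by induction that all plays during these repetitions are good. Each repetition displaces the iterate by at most $\delta/4$, so the iterate stays in $\frac12\cB$. By \eqref{eq:stabP}, $\ip{x}{Px}\le2e^2\delta\beta/16\le\delta\beta$ throughout the repetitions. The move made after $j$ repetitions thus gains at most $j\delta\beta$, and the repetitions of one phase gain at most $\beta/(2\delta)$. Over all phases, they gain at most $k\beta/(2\delta)\le R/2$. If $r$ reset moves have been made so far, then $-R\le G\le R/2-r/4$, so $r\le6R$. The length is at most $k/\delta+6R\le T/1000+6R\le T/2$. This completes the induction.

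The selected coordinates are distinct, so at the end
\[
2R\ge\|S\|_q\ge k^{1/q}n/4-6R .
\]
As $n\ge1/(2\delta)$, this gives $k^{1/q}\le64\rho$, and hence $\min\{d,\rho/\beta,R\}^{1/q}\le128\rho$. There are three cases.
\begin{itemize}
\item If the minimum is $d$, then $\rho\ge c\,d^{(p-1)/p}\ge c\,d^{2\gamma}$.
\item If it is $\rho/\beta$, then $\rho^{1/p}\ge\beta^{-1/q}/128$, so $\rho\ge c\,\beta^{1-p}=c\,d^{2\gamma}$.
\item If it is $R$, then $R^{1+1/p}\ge cT$.
\end{itemize}
Since $\rho=1000R^2/T$, the lower bound follows. The inequality $d^\gamma\sqrt T\le T^{p/(p+1)}$ is equivalent to $T\ge d^{(2-p)(p+1)/p}$, and this exponent is at most $2$.

\emph{Upper bound.} The argument follows the analysis of Prod. Let $r(s)=\sqrt{\beta^2+s^2}$, and define $\phi$ by $\phi''=1/r$ and $\phi(0)=\phi'(0)=0$. For scalars $u$ and $s$,
\[
\partial_sD_\phi(u,s)=\frac{s-u}{r(s)},\qquad\partial_s^2D_\phi(u,s)=\frac{\beta^2+su}{r(s)^3}\le\frac{\beta+|u|}{r(s)^2}.
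\]
Each coordinate is updated by $s'=s-\eta r(s)g$ with $|g|\le1$. If $\eta\le\frac12$, then $r\ge r(s)/2$ between $s$ and $s'$, because $r$ is $1$-Lipschitz. Taylor's theorem gives
\[
D_\phi(u,s')\le D_\phi(u,s)-\eta g(s-u)+2\eta^2g^2(\beta+|u|).
\]
For vectors with $\|g\|_q\le1$ and $\|u\|_p\le1$, H\"older's inequality gives $\sum_ig_i^2(\beta+|u_i|)\le2$. Starting from $w_1=0$, the regret is therefore at most $K/\eta+4\eta T$, where $K$ is any upper bound for $\sum_i\phi(u_i)$ on $\cB$. If $T\ge K$, the stepsize $\eta=\frac12\sqrt{K/T}$ gives $4\sqrt{KT}$. If $T<K$, a stepsize small enough to keep the iterates in $\cB$ gives $2T\le4\sqrt{KT}$.

For $p>1$ we have $r(s)\ge\beta^{p-1}|s|^{2-p}$. Hence $\phi(s)\le\beta^{1-p}|s|^p/(p(p-1))$, and we may take $K=d^{2\gamma}/(p-1)$. For $p=1$ we have $\phi(s)\le|s|\arcsinh(d)$ on $[-1,1]$, and we may take $K=\log(3d)$.
\end{proof}

\subsection{The Nuclear Norm Ball}

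Mirror Descent guarantees carry over from vectors to matrices. On the nuclear norm ball, with gradients bounded in spectral norm, its regret is $O(\sqrt{T\log n})$, just as for $\ell_1$ \citep{kakade2012}. Natural Gradient Descent is optimal for $\ell_1$, but no metric tensor carries this over to matrices.

\begin{theorem}\label{thm:nuclear}
For the nuclear norm on symmetric $n\times n$ matrices, $\kappa\ge n^{1/4}/30$. Hence $\Rn(T)\ge c\,n^{1/8}\sqrt T$ for all $T$ sufficiently large in terms of $n$.
\end{theorem}

We show that the conjugate of a stable potential grows very slowly along a random rank one matrix. The resampling argument is in the spirit of fingerprinting lower bounds in differential privacy \citep{dwork2015}.

\begin{proof}
Let $m=\lfloor n/2\rfloor$. Since $\kappa\ge\frac12$, we may assume $m\ge16$. Let $\psi$ be stable. Subtracting an affine function, assume $\psi(0)=0$ and $\nabla\psi(0)=0$, and let $K=\max_\cB\psi$. Here $\|\cdot\|_*$ denotes the dual norm, which is the spectral norm.

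\emph{Step 1: the conjugate.} Let $\Phi(y)=\max_{w\in\cB}\,\ip{y}{w}-\psi(w)$, with maximizer $w(y)$. The function $\Phi$ is convex and $1$-Lipschitz, with $\Phi(0)=0$ and
\begin{equation}\label{eq:conj}
\Phi(y)\ge\|y\|_*-K .
\end{equation}
Strong convexity of $\psi$ gives $\Phi(y)\ge\frac12\|w(y)\|^2$. On the open convex set $\Omega=\{\Phi<\frac12\}$ the maximizer is therefore interior. There $y=\nabla\psi(w(y))$, the function $\Phi$ is $C^3$, and its Hessian is $Q_y=\nabla^2\psi(w(y))^{-1}$. Write $Q_y[x]=\ip{x}{Q_yx}$. We claim that for $y,y'\in\Omega$,
\begin{equation}\label{eq:qsc}
Q_y[x]\le\|x\|_*^2,\qquad Q_{y'}\preceq e^{\|y-y'\|_*}Q_y .
\end{equation}
The first inequality follows from \eqref{eq:sc}. For the second, the derivative of $Q$ in direction $x$ is $-QEQ$, where $E=\nabla^3\psi[Qx,\cdot]$. By \eqref{eq:st}, $EQ$ has operator norm at most $\|x\|_*$ with respect to $\|\cdot\|_*$. So the eigenvalues of the symmetric operator $Q^{1/2}EQ^{1/2}$ have modulus at most $\|x\|_*$, and $\partial_xQ\preceq\|x\|_*Q$. Integrating along the segment from $y$ to $y'$ proves the claim.

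For $a,b\in\R^m$, let $a\circ b$ be the matrix $\left(\begin{smallmatrix}0&ab^\top\\ba^\top&0\end{smallmatrix}\right)$, padded with zeros if $n$ is odd. Its spectral norm is $\|a\|_2\|b\|_2$. For $y\in\Omega$, define a positive semidefinite $m\times m$ matrix $A(y)$ by
\[
b^\top A(y)\,b=\frac1m\sum_{i=1}^mQ_y[e_i\circ b].
\]
It inherits the second inequality in \eqref{eq:qsc}. If $O$ is a uniformly random orthogonal matrix, then $\sum_{ij}O_{ij}\,e_i\circ e_j$ has spectral norm $1$. The entries of $O$ are uncorrelated with variance $1/m$, so
\begin{equation}\label{eq:trA}
\tr A(y)=\E\,Q_y\Big[\sum_{ij}O_{ij}\,e_i\circ e_j\Big]\le1 .
\end{equation}

\emph{Step 2: $A(y)$ cannot align with $y$.} Let $a,b$ be independent and uniform on $\{\pm m^{-1/2}\}^m$. Let $L=m^{1/4}/10$, fix $0<s\le L$, and put $y=s\,a\circ b$. Let $\chi_j$ be the indicator of $\{\Phi\le j/10\}$. For $j\le4$ this set lies in $\Omega$, and a product with $\chi_j$ is understood to be zero outside it.

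Partition $\{1,\dots,m\}$ into at most $2\sqrt m$ blocks $J$ of size at most $\sqrt m$. Let $b_J$ be the part of $b$ supported on $J$, and let $y_J=s\,a\circ(b-b_J)$. Then $y_J$ is independent of $b_J$, and $\|y-y_J\|_*\le Lm^{-1/4}=\frac1{10}$. Hence $\chi_2(y)\le\chi_3(y_J)\le\chi_4(y)$. Using \eqref{eq:qsc} twice,
\begin{align*}
\E\big[\chi_2(y)\,b_J^\top A(y)b_J\big]&\le e^{0.1}\,\E\big[\chi_3(y_J)\,b_J^\top A(y_J)b_J\big]\\
&=\frac{e^{0.1}}m\,\E\Big[\chi_3(y_J)\sum_{j\in J}A_{jj}(y_J)\Big]\le\frac{e^{0.2}}m\,\E\Big[\chi_4(y)\sum_{j\in J}A_{jj}(y)\Big].
\end{align*}
By Cauchy--Schwarz, $b^\top Ab\le2\sqrt m\sum_Jb_J^\top Ab_J$. Summing over $J$ and using \eqref{eq:trA} gives
\begin{equation}\label{eq:align}
\E\big[\chi_2(y)\,b^\top A(y)b\big]\le2e^{0.2}/\sqrt m .
\end{equation}

\emph{Step 3: $\Phi$ grows slowly.} Let $\xi$ be smooth, concave and nondecreasing, with $\xi(t)=t$ for $t\le\frac1{20}$ and $\xi$ constant on $[\frac1{10},\infty)$. Then $\Psi(y)=\xi(\Phi(y))$ is $C^2$ on the whole space, and $\nabla^2\Psi\preceq\chi_1Q$. Let $f(s)=\E\,\Psi(s\,a\circ b)$, so that $sf'(s)=\sum_i\E[a_i\,\partial_{a_i}\Psi(s\,a\circ b)]$.

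Fix $i$, condition on everything except $a_i$, and let $\varphi(t)$ be the value of $\Psi(s\,a\circ b)$ at $a_i=t$. Then
\[
\E_{a_i}[a_i\varphi'(a_i)]=\frac{\varphi'(m^{-1/2})-\varphi'(-m^{-1/2})}{2\sqrt m}\le\frac1m\max_{|t|\le m^{-1/2}}\varphi''(t).
\]
As $t$ varies in this interval, the argument of $\Psi$ moves by at most $2L/\sqrt m\le\frac1{10}$. So by \eqref{eq:qsc}, the maximum is at most $s^2e^{0.1}\chi_2(y)\,Q_y[e_i\circ b]$, for either value of $a_i$. Taking expectations, summing over $i$ and using \eqref{eq:align},
\[
f'(s)\le s\,e^{0.1}\,\E\big[\chi_2(y)\,b^\top A(y)b\big]\le3s/\sqrt m .
\]
As $f(0)=0$, we get $f(L)\le3L^2/(2\sqrt m)<\frac1{20}$. So some $y$ with $\|y\|_*=L$ has $\Phi(y)<\frac1{20}$. By \eqref{eq:conj}, $K\ge L-\frac1{20}\ge m^{1/4}/20\ge n^{1/4}/30$. The regret bound follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Summary}

We showed that freezing the metric tensor during a step has a cost that no choice of metric removes. Mirror Descent needs a strongly convex potential, while Natural Gradient Descent needs a stable one, and the smallest ranges of the two kinds of potential can differ polynomially in the dimension. The lower bounds extend to the usual decreasing stepsizes (Appendix~\ref{app:steps}). They do not extend to preconditioners that depend on the history (Appendix~\ref{app:memory}).

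Our results concern worst-case online regret, and we do not claim them for a single fixed objective or for i.i.d.\ gradients. The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:nuclear} are asymptotic in $T$. It remains open to find the exact exponent for the nuclear norm, and the exact regret for $\ell_p$ at horizons too short for the bounds of Theorem~\ref{thm:lp} to match.

\appendix
\section*{Appendix}

\section{Decreasing Stepsizes}\label{app:steps}

\begin{proposition}
Suppose a method is a Natural Gradient method except that it uses predetermined stepsizes $\eta_1\ge\dots\ge\eta_{2T}>0$. If its regret over $2T$ rounds is at most $R$, then $\Rn(T)\le(\eta_{T+1}/\eta_{2T})R$.
\end{proposition}
\begin{proof}
Feed the method $T$ zero gradients. Then, given gradients $g_t$ for $T<t\le2T$, feed it $(\eta_{2T}/\eta_t)g_t$. This defines a $T$-round Natural Gradient method with constant stepsize $\eta_{2T}$. Its regret against $u$ is $\sum_{t>T}(\eta_t/\eta_{2T})r_t$, where $r_t$ is the original method's regret against $u$ in round $t$. All partial sums of the $r_t$ are at most $R$, and the weights are positive and nonincreasing. Summation by parts gives the bound.
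\end{proof}

For $\eta_t\propto t^{-\alpha}$ with $0\le\alpha\le1$, our lower bounds thus change only by constant factors.

\section{Preconditioners With Memory}\label{app:memory}

One might suspect that Natural Gradient Descent fails simply because its step is linear in the current gradient. The next observation, in the spirit of Prod, shows that linearity alone is not the cause. With one additional vector of memory, a positive semidefinite preconditioner chosen \emph{before} seeing $g_t$ matches Mirror Descent in every norm.

\begin{proposition}
Let $z_t$ be the Mirror Descent iterates for a potential satisfying \eqref{eq:sc}, with stepsize $\eta$. Let $w_1=z_1$ and
\[
w_{t+1}=w_t-P_tg_t,\qquad P_t=v_tv_t^\top/\|v_t\|,\qquad v_t=z_t-w_t,
\]
with $P_t=0$ if $v_t=0$. Then the regret of $(w_t)$ exceeds that of $(z_t)$ by at most $\eta T$.
\end{proposition}
\begin{proof}
If $v_t\neq0$, then $v_{t+1}=z_{t+1}-z_t+(1+\ip{g_t}{v_t}/\|v_t\|)\,v_t$, and the scalar factor is nonnegative. Strong convexity gives $\|z_{t+1}-z_t\|\le\eta$. So in all cases $\|v_{t+1}\|\le\eta+\|v_t\|+\ip{g_t}{v_t}$. Summing over $t$, with $v_1=0$, gives $\sum_t\ip{g_t}{w_t-z_t}\le\eta T$.
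\end{proof}

\end{document}
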